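# Core Tell-Tales, Sampling and Teaching for Stable Language Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable generator reads an enumeration of an unknown language and must converge to one infinite subset of it. Mansouri, Pour, Velegkas and Zilles characterized this task by the existence of a mutually compatible assignment of finite witnesses to all languages. We give a characterization that needs no such assignment. A countable collection is stably generatable if and only if each language $K$ has a finite subset $T$ such that the languages between $T$ and $K$ have infinite intersection. Our main theorem covers every analytic collection, and hence every Borel one: it suffices to apply the same test also to Cantor sets of languages. We show that Cantor sets are needed, that analyticity cannot be dropped, and that the countable criterion has optimal quantifier complexity. For arbitrary collections, we strengthen the earlier characterization in two further ways. Its witnesses already exist under a very weak form of stability on i.i.d. samples, and a relaxed compatibility condition describes stable teaching sets exactly.

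## 1 Introduction

Language models produce valid new text without ever recovering the language they were trained on. Kleinberg and Mullainathan [KM24] explained how this can happen in their model of *generation in the limit*. An adversary enumerates a target $K$ from a known collection $\mathcal L$, and the learner must eventually output only elements of $K$. Every countable collection permits this, although few permit identification of the target [Gol67, Ang80].

Such a learner may revise its output forever. Kalavasis, Mehrotra and Velegkas [KMV25a, KMV25b] therefore studied *stable* generators, whose output set converges. They gave a sufficient condition for stability and showed that it is unattainable for
$$\mathcal L_{\mathrm{hole}}=\{\mathbb N\}\cup\{\mathbb N\setminus\{i\}:i\in\mathbb N\}.$$
Mansouri, Pour, Velegkas and Zilles [MPVZ26] then obtained a characterization, which is the closest work to ours. It asks for finite witnesses $T_L\subseteq L$, chosen for all $L$ at once, subject to constraints that link different languages. The characterization of ordinary generation by Li, Han, Jiang and Gao [LHJG26] has a similar form.

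Angluin's theorem for identification gives more. Her tell-tales are found one language at a time, and a single language without one proves impossibility. To prove impossibility with [MPVZ26], one must rule out every assignment. The assignment can also be wasteful, since it may need unbounded witnesses when one example per language suffices for teaching. We ask what actually obstructs stability and how much evidence stability needs.

**Main Contributions.** Our main result (Theorem 4) shows that, in an analytic collection, stability fails only if one language, or one Cantor set of languages up to countably many exceptions, lacks a *core tell-tale*. For countable collections this is a direct counterpart of Angluin's theorem. It shows that the pattern of $\mathcal L_{\mathrm{hole}}$ is the only obstruction there (Corollary 6). We also characterize stable generation of countable collections with finitely many hallucinations, with prescribed density, and with finite noise (Corollary 7).

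These criteria are sharp. There is a compact collection that is generatable in the limit, and whose countable subcollections are all identifiable, but which is not stably generatable. Theorem 4 also fails without analyticity (Theorem 8). For indexed families, our criterion replaces a second-order condition by a $\Pi^0_6$ condition, and we prove $\Pi^0_6$-completeness (Theorem 9).

Two further results hold for all collections. The witnesses of [MPVZ26] exist as soon as a randomized generator is stable in a weak distributional sense on i.i.d. data (Theorem 11). We also determine exactly which assignments are stable teaching sets (Theorem 14), which removes the unbounded loss in witness size.

## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. A *language* is an infinite subset of a countable domain $\mathcal X$. In general arguments we take $\mathcal X=\mathbb N_0$ and write $E|_k=E\cap\{0,\dots,k-1\}$. The set of entries of a sequence $\sigma$ is $\operatorname{supp}(\sigma)$. Enumerations have no repetitions. A *generator* is any map from finite sequences to infinite subsets of $\mathcal X$, with no computability requirement. The intersection of the empty family is $\mathcal X$.

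**Definition 1** ([KMV25a], in the form used by [MPVZ26]). A collection $\mathcal L$ is *stably generatable* if some generator has the following property. On every enumeration of every $K\in\mathcal L$, its outputs are eventually equal to one fixed subset of $K$.

The following is the theorem we improve. Our proofs do not use it.

**Theorem 2** ([MPVZ26]). *A collection $\mathcal L$ is stably generatable if and only if there are finite sets $T_L\subseteq L$, $L\in\mathcal L$, such that:*

1. *for each $L$, the languages $L'$ with $T_{L'}=T_L$ have infinite intersection;*
2. *$T_L\subseteq L'$ and $T_{L'}\subseteq L$ together imply $T_L=T_{L'}$.*

We give $2^{\mathcal X}$ its usual compact topology. Its basic clopen sets are
$$V(T,N)=\{E\subseteq\mathcal X:T\subseteq E,\ E\cap N=\varnothing\},\qquad T,N\text{ finite}.$$
A *Cantor set* is a nonempty closed set without isolated points. A collection is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. We use the Baire category theorem and three standard facts [Kec95]. Borel sets, including countable ones, are analytic. Cantor sets are uncountable. Every uncountable Borel set contains a Cantor set.

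## 3 Stable Language Generation and Core Tell-Tales

For finite $T$ and $Z\subseteq2^{\mathcal X}$, put
$$\mathcal L[T,Z]=\{L\in\mathcal L:T\subseteq L\subseteq M\text{ for some }M\in Z\}.$$
We abbreviate $\mathcal L[T,\{K\}]$ to $\mathcal L[T,K]$. These intervals are the basic neighborhoods that Kleinberg and Wei use to study density [KW25, KW26].

**Definition 3.**

1. A *core tell-tale for a language* $K\in\mathcal L$ is a finite $T\subseteq K$ such that $\bigcap\mathcal L[T,K]$ is infinite.
2. A *core tell-tale for a set* $Z\subseteq2^{\mathcal X}$ is a pair $(T,N)$ of finite sets such that $Z\cap V(T,N)\neq\varnothing$ and $\bigcap\mathcal L[T,Z\cap V(T,N)]$ is infinite.
3. A *cluster* of $\mathcal L$ is a Cantor set $Z$ such that $Z\setminus\mathcal L$ is countable.

**Theorem 4.** *An analytic collection is stably generatable if and only if each of its languages and each of its clusters has a core tell-tale.*

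No relation is required between the tell-tales of different languages or clusters.

### 3.1 Tell-Tale Characterizations

We first restate stability as a covering property. For a finite set $T$ and a family $\mathcal D$ of finite sets, define the *cell*
$$A(T,\mathcal D)=\{E\subseteq\mathcal X:T\subseteq E\text{ and every finite subset of }E\text{ is in }\mathcal D\}.$$
Cells are closed, and
$$T\subseteq E'\subseteq E\in A(T,\mathcal D)\quad\Longrightarrow\quad E'\in A(T,\mathcal D).\tag{1}$$

For later use we allow any success criterion. Fix a nonempty set of outputs, and specify which outputs are *acceptable* for each language. A learner is *stable* if it converges to an acceptable output on every enumeration of every target. A cell $A$ is *good* if one output is acceptable for all of $A\cap\mathcal L$. Unless stated otherwise, the acceptable outputs for $L$ are its infinite subsets. Then $A$ is good exactly when $\bigcap(A\cap\mathcal L)$ is infinite.

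The next lemma adapts the known description of limit-solvable problems by locally closed sets [BGS15]; see also [Kel96]. Its proof uses the locking sequences of [BB75].

**Lemma 5.** *For any collection and success criterion, a stable learner exists if and only if countably many good cells cover $\mathcal L$.*

*Proof.* Let good cells $A_1,A_2,\dots$ cover $\mathcal L$, and let $o_i$ be acceptable for all of $A_i\cap\mathcal L$. On input $\sigma$, output $o_i$ for the least $i$ with $\operatorname{supp}(\sigma)\in A_i$. Output anything if there is no such $i$. Along an enumeration of $K$, the observed set is eventually always in $A_i$ if $K\in A_i$, and eventually never in $A_i$ otherwise. So the learner converges to $o_i$ for the least $i$ with $K\in A_i$.

Conversely, let $\mathcal G$ be stable. For repetition-free $\sigma$, let $\mathcal D_\sigma$ consist of the finite $D$ such that $\mathcal G(\sigma\cdot\rho)=\mathcal G(\sigma)$ for every repetition-free $\rho$ over $D\setminus\operatorname{supp}(\sigma)$. Put $A_\sigma=A(\operatorname{supp}(\sigma),\mathcal D_\sigma)$. If $L\in A_\sigma\cap\mathcal L$, then $\mathcal G$ converges to $\mathcal G(\sigma)$ on any enumeration of $L$ that extends $\sigma$. Thus $A_\sigma$ is good.

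Suppose that $K\in\mathcal L$ lies in no $A_\sigma$. Then every repetition-free sequence over $K$ has a repetition-free extension over $K$ with a different output. Alternate such extensions with appending the least missing element of $K$. This yields an enumeration of $K$ on which $\mathcal G$ does not converge, a contradiction. ∎

The difficulty in Theorem 4 is to turn the absence of a countable cover into one compact obstruction. Step 1 below is the pruning argument behind Solecki's covering theorem [Sol94]. The tree in Step 2 combines ideas from two constructions: Cantor sets with countably many exceptional points [KLW87], and Spinas's splitting trees [Spi04]. Each node deals with only finitely many domain elements and passes the rest to one child. This is what keeps the exceptional set countable.

*Proof of Theorem 4.* *Only-if direction.* Let good cells $A_i=A(T_i,\mathcal D_i)$ cover $\mathcal L$. If $K\in A_i\cap\mathcal L$, then $\mathcal L[T_i,K]\subseteq A_i$ by (1). So $T_i$ is a core tell-tale for $K$.

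A cluster $Z$ is covered by the closed sets $A_i$ and countably many singletons, and singletons are nowhere dense in $Z$. By the Baire category theorem, there are $i,T,N$ with $\varnothing\neq Z\cap V(T,N)\subseteq A_i$. Adding $T_i$ to $T$ does not change $Z\cap V(T,N)$. After this addition, (1) gives $\mathcal L[T,Z\cap V(T,N)]\subseteq A_i$. Hence $(T,N)$ is a core tell-tale for $Z$.

*If direction.* Suppose that $\mathcal L$ is not stably generatable. We find a language or a cluster with no core tell-tale. Fix a continuous surjection $f:\mathbb N^{\mathbb N}\to\mathcal L$.

**Step 1: Pruning.** Call a family *small* if countably many good cells cover it. By Lemma 5, $\mathcal L$ is not small. A *cylinder* is the set of all extensions in $\mathbb N^{\mathbb N}$ of a finite sequence. Let $W$ be the union of the cylinders whose image under $f$ is small. There are countably many cylinders, so $f(W)$ is small. Hence the closed set $Y=\mathbb N^{\mathbb N}\setminus W$ is nonempty.

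A *piece* is a nonempty set $U=Y\cap B$, where $B$ is a cylinder. Its image is not small. Otherwise $f(B)\subseteq f(U)\cup f(W)$ would be small, giving $B\subseteq W$.

Say that $U$ has *precision* $k$ if its points agree on their first $k$ coordinates and $f(y)|_k$ is the same for all $y\in U$. By continuity, each point of $U$ lies in a piece $U'\subseteq U$ of any prescribed precision.

We claim that, for every piece $U$ and every finite $T\subseteq\bigcap f(U)$,
$$\bigcap\mathcal L\bigl[T,\overline{f(U)}\bigr]\text{ is finite.}\tag{2}$$
Let $\mathcal D$ consist of all finite subsets of members of $f(U)$. The cell $A=A(T,\mathcal D)$ contains $f(U)$, so it is not good. Let $L\in A\cap\mathcal L$. For each $n$, some $M_n\in f(U)$ contains $L|_n$. A subsequence of $(M_n)$ converges to some $M\in\overline{f(U)}$, and $L\subseteq M$. Therefore $A\cap\mathcal L\subseteq\mathcal L[T,\overline{f(U)}]$, which proves (2).

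**Step 2: The tree.** We build a countable rooted tree. A node $u$ of depth $k$ carries a piece $U_u$ of precision $k$, contained in the piece of its parent. The root carries $Y$.

Let $H_u=\overline{f(U_u)}$, and let $T_u$ be the common value of $M|_k$ for $M\in H_u$. By (2), we can fix an integer $n_u\ge k$ that exceeds every element of $\bigcap\mathcal L[T_u,H_u]$.

First give $u$ a *main child* $u^+$, carrying any piece of precision $k+1$ inside $U_u$. This determines $n_{u^+}$. Next, for each of the finitely many $x$ with $n_u\le x<n_{u^+}$, choose $L_{u,x}\in\mathcal L$ and $M_{u,x}\in H_u$ with
$$T_u\subseteq L_{u,x}\subseteq M_{u,x},\qquad x\notin L_{u,x}.\tag{3}$$
These exist by the choice of $n_u$. For each such $x$ and each $m>k$, give $u$ a *side child* $(u,x,m)$. It carries a piece of precision $m$ inside $U_u$ on which $f(y)|_m=M_{u,x}|_m$. Such a piece exists because $M_{u,x}\in\overline{f(U_u)}$.

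Along an infinite branch, the pieces are nested, nonempty and closed, and they fix ever longer prefixes. They therefore meet in a single point $y$. Call $f(y)\in\mathcal L$ the *branch language*. It equals the union of the sets $T_u$ along the branch.

Let $P_u\subseteq f(U_u)$ be the set of languages of branches through $u$. It is nonempty, since every node has a child. Let $Z$ be the closure of the set of all branch languages. Members of $P_{(u,x,m)}$ converge to $M_{u,x}$ as $m\to\infty$, so every $M_{u,x}$ lies in $Z$.

**Step 3: $Z\setminus\mathcal L$ is countable.** Let $M\in Z$ differ from all of the countably many sets $M_{u,x}$. We show that $M$ is a branch language.

Suppose that $M\in\overline{P_u}$, as holds at the root. Only finitely many $x$ are treated at $u$, so there is $m_0$ with $M|_{m_0}\ne M_{u,x}|_{m_0}$ for all of them. The neighborhood $\{E:E|_{m_0}=M|_{m_0}\}$ of $M$ misses $P_{(u,x,m)}$ whenever $m\ge m_0$. Only finitely many children of $u$ remain. Hence $M\in\overline{P_v}$ for one of them, say $v$.

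Iterating gives a branch such that $M|_k=T_u$ for its node $u$ of depth $k$, for every $k$. So $M$ is the language of this branch.

**Step 4: $Z$ has no core tell-tale.** Suppose that $Z\cap V(T,N)\neq\varnothing$. Then $V(T,N)$ contains a branch language. Take a node $u_0$ on its branch whose depth exceeds every element of $T\cup N$. Then $T\subseteq T_{u_0}$ and $H_{u_0}\subseteq V(T,N)$.

Put $u_{j+1}=u_j^+$. Since $n_{u_j}\to\infty$, each $x\ge n_{u_0}$ satisfies $n_{u_j}\le x<n_{u_{j+1}}$ for some $j$. By (3),
$$T\subseteq L_{u_j,x}\subseteq M_{u_j,x}\in Z\cap V(T,N),\qquad x\notin L_{u_j,x}.$$
Thus $\bigcap\mathcal L[T,Z\cap V(T,N)]$ contains no $x\ge n_{u_0}$, and so it is finite.

**Step 5: Conclusion.** If $Z$ has no isolated point, it is a cluster without a core tell-tale. Otherwise let $K$ be isolated in $Z$. Branch languages are dense in $Z$, so $K\in\mathcal L$. Given a finite $T\subseteq K$, choose finite $T'\supseteq T$ and $N$ with $Z\cap V(T',N)=\{K\}$. By Step 4, the set $\bigcap\mathcal L[T',K]$ is finite, and it contains $\bigcap\mathcal L[T,K]$. Hence $K$ has no core tell-tale. ∎

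A countable collection has no clusters, and its obstructions have an explicit form. Call $K\in\mathcal L$ *punctured* if there are languages $L_x\in\mathcal L$, one for all but finitely many $x\in K$, such that $L_x\subseteq K\setminus\{x\}$ and each element of $K$ lies in all but finitely many $L_x$.

**Corollary 6.** *For a countable collection $\mathcal L$, the following are equivalent:*

1. *$\mathcal L$ is stably generatable.*
2. *Every $K\in\mathcal L$ has a core tell-tale.*
3. *No $K\in\mathcal L$ is punctured.*

For countable collections, three learning tasks now have criteria of the same shape. Each asks that every $K$ have a finite $T\subseteq K$ with the property shown, where $L$ ranges over $\mathcal L$.

| Task | Property of $T$ |
|---|---|
| Identification [Ang80] | $\bigcap\{L:T\subseteq L\subseteq K\}=K$ |
| Stable generation (Corollary 6) | $\bigcap\{L:T\subseteq L\subseteq K\}$ is infinite |
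| Certifiable generation [MPVZ26] | $\bigcap\{L:T\subseteq L\}$ is infinite |

The same method handles hallucinations [KMV25b], density [KW25] and noise [RR25]. The *lower density* of $C\subseteq K$ in $K$ is $\liminf_n\#(C|_n)/\#(K|_n)$.

**Corollary 7.** *Let $\mathcal L$ be countable and let $0<\alpha\le1$.*

1. *Some generator always converges to an infinite set with only finitely many elements outside the target if and only if every $K\in\mathcal L$ has a finite $T\subseteq K$ such that every finite subfamily of $\mathcal L[T,K]$ has infinite intersection.*
2. *Some generator always converges to a subset of the target of lower density at least $\alpha$ if and only if every $K\in\mathcal L$ has a finite $T\subseteq K$ such that $\bigcap\mathcal L[T,K]$ has lower density at least $\alpha$ in $K$.*
3. *Some generator converges to an infinite subset of $K$ on every enumeration of $K\cup F$, for all $K\in\mathcal L$ and all finite $F$, if and only if $\bigcap\{L\in\mathcal L:L\subseteq K\cup F\}$ is infinite for all such $K$ and $F$.*

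Both corollaries are proved in Appendix A.

### 3.2 Separations Witnessing Sharpness

Theorem 4 tests clusters, allows them countably many exceptions, and assumes analyticity. None of these three features can be removed.

**Theorem 8.** *There are collections $\mathcal L_1,\mathcal L_2,\mathcal L_3$ that are generatable in the limit but not stably generatable. In each, every language has a core tell-tale and every countable subcollection is identifiable in the limit. Moreover:*

1. *$\mathcal L_1$ is compact.*
2. *$\mathcal L_2$ is Borel, and every Cantor set contained in $\mathcal L_2$ has a core tell-tale.*
3. *$\mathcal L_3$ has no clusters.*

*Proof (Sketch).* Take languages that share an infinite block and are indexed by a nonmeager set of binary sequences. Add a countable dense family of languages that each omit one point of the block. The three collections differ only in the index set. See Appendix A for the full proof. ∎

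An *indexed family* is a sequence of languages $(L_i)$ given by a program that decides whether $x\in L_i$. For such families, Theorem 2 quantifies over infinite assignments, while Corollary 6 uses six alternating number quantifiers. No criterion uses fewer.

**Theorem 9.** *The set of programs that define a stably generatable indexed family is $\Pi^0_6$-complete.*

The generator is still unrestricted here. The proof is in Appendix A.

## 4 Stable Language Generation from Random Samples

The necessity of the conditions in Theorems 2 and 4 was proved with adversarial enumerations. We show that it follows from a much weaker assumption.

For a randomized generator, let $g(C\mid\sigma)$ be the probability that it outputs exactly $C$ on input $\sigma$. Inputs may now contain repetitions. For a distribution $P$ on $\mathcal X$, put
$$p_n(C,P)=\mathbb E_{\sigma\sim P^n}\,g(C\mid\sigma).$$

**Definition 10.** An infinite set $C$ *persists* under $P$ if $\liminf_n p_n(C,P)>0$. A randomized generator is *weakly stable* for $\mathcal L$ if, for every $K\in\mathcal L$ and every $P$ with support exactly $K$, some set persists and every persistent set is contained in $K$.

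No run of the generator has to converge. The probability of a persistent set may be arbitrarily small and may depend on $P$. Outputs that do not persist may be invalid.

**Theorem 11.** *An arbitrary collection has a weakly stable randomized generator if and only if it is stably generatable.*

The proof is in Appendix B. For identification, the equivalence of stochastic and adversarial data is due to Angluin [Ang88]. Genin and Kelly [GK17] study statistical solvability topologically. Our category argument is modeled on one of Saint Raymond, as used by de Brecht [dB13].

It is essential that a *fixed* set persists. A generator whose limit has an atomless distribution can escape the obstruction.

**Proposition 12.** *Although $\mathcal L_{\mathrm{hole}}$ is not stably generatable, there is a randomized generator that, on each fixed enumeration of each of its languages, almost surely converges to an infinite subset of the target.*

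## 5 Stable Language Generation with a Teacher

**Definition 13** ([MPVZ26]). A finite $T\subseteq K$ is a *stable teaching set* for $K$ and $\mathcal G$ if $\mathcal G(\sigma)=\mathcal G(\sigma\cdot\rho)\subseteq K$ whenever $T\subseteq\operatorname{supp}(\sigma)\subseteq K$ and $\rho$ is a sequence over $K\setminus\operatorname{supp}(\sigma)$. The dimension $\mathrm{SGTD}(\mathcal L)$ is the least $d$ such that, for some generator, every language has such a set of size at most $d$. It is $\infty$ if there is no such $d$.

The witnesses in Theorem 2 are stable teaching sets. However, [MPVZ26] construct a countable collection with $\mathrm{SGTD}=1$ for which every assignment as in Theorem 2 has unbounded size. We give a condition that loses nothing.

Given finite sets $T_L\subseteq L$, say that $L$ is *reachable* from $K$ if there are $K=L_0,L_1,\dots,L_r=L$ in $\mathcal L$, with $r\ge0$, such that
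$$T_{L_i}\subseteq L_j\qquad\text{whenever }i\le j+1.\tag{4}$$
Let $I_K$ be the intersection of all languages reachable from $K$.

**Theorem 14.** *Let $\mathcal L$ be any collection. Finite sets $T_L\subseteq L$, $L\in\mathcal L$, are stable teaching sets for a common generator if and only if every $I_K$ is infinite. Consequently, $\mathrm{SGTD}(\mathcal L)$ is the infimum of $\sup_L|T_L|$ over such assignments.*

The proof is in Appendix C. Every assignment from Theorem 2 meets this condition, because consecutive languages in (4) then have equal witnesses.

## 6 Conclusion

In an analytic collection, every failure of stable generation is witnessed by one language or one cluster. In a countable collection, it is witnessed by a punctured language. The restriction to analytic collections is necessary for this criterion, while the results on sampling and teaching need no restriction. Proposition 12 shows that almost sure convergence to a random set is strictly easier than deterministic stability. We leave its characterization open.

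**AI Disclosure.** This paper was written by an AI system. The proofs have not been machine-checked.

## Appendix A: Proofs Omitted from Section 3

*Proof of Corollary 6.* Theorem 4 gives the equivalence of 1 and 2. We show that $K$ is punctured exactly when it has no core tell-tale.

Let $K$ be punctured and let $T\subseteq K$ be finite. All but finitely many $L_x$ belong to $\mathcal L[T,K]$. Since $x\notin L_x$, the set $\bigcap\mathcal L[T,K]$ is finite.

Conversely, suppose that $K$ has no core tell-tale. The sets $J_n=\bigcap\mathcal L[K|_n,K]$ are finite and nondecreasing, and their union is $K$. For $x\in K\setminus J_0$, let $n(x)$ be the largest $n$ with $x\notin J_n$. Choose $L_x\in\mathcal L[K|_{n(x)},K]$ omitting $x$. An element $y\in K$ lies in $L_x$ whenever $n(x)>y$. This holds for all $x\in K$ outside the finite set $J_{y+1}$. ∎

*Proof of Corollary 7.* We first note a fact that holds for any countable collection and any success criterion:

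(∗) A stable learner exists if and only if every $K\in\mathcal L$ has a finite $T\subseteq K$ such that one output is acceptable for all of $\mathcal L[T,K]$.

Necessity follows from Lemma 5 and (1). Sufficiency follows from Lemma 5, because $\{E:T\subseteq E\subseteq K\}$ is a cell.

For part 1, let an infinite set $C$ be acceptable for $L$ when $C\setminus L$ is finite. If $C$ is acceptable for $L_1,L_2,\dots$, then each $L_1\cap\dots\cap L_n$ is infinite. Conversely, if these intersections are infinite, choose distinct $c_n\in L_1\cap\dots\cap L_n$. The set $\{c_n:n\ge1\}$ is acceptable for every $L_i$. Apply this to a listing of $\mathcal L[T,K]$, with repetitions if needed, and use (∗).

For part 2, let $C$ be acceptable for $L$ when $C\subseteq L$ and $C$ has lower density at least $\alpha$ in $L$. Put $J=\bigcap\mathcal L[T,K]$. Any output acceptable for all of $\mathcal L[T,K]$ lies in $J$, so $J$ then has lower density at least $\alpha$ in $K$. Conversely, suppose that $J$ has this density in $K$. It then has lower density at least $\alpha$ in every $L$ with $J\subseteq L\subseteq K$. So $J$ is acceptable for all of $\mathcal L[T,K]$.

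For part 3, use the countable collection $\mathcal L^+=\{K\cup F:K\in\mathcal L,\ F\text{ finite}\}$. Let an infinite set be acceptable for $E\in\mathcal L^+$ when it lies in every $L\in\mathcal L$ that is a cofinite subset of $E$. The required generators are exactly the stable learners for this criterion. Fix a finite $T\subseteq E$. Every $L\in\mathcal L$ with $L\subseteq E$ is a cofinite subset of $L\cup T\in\mathcal L^+[T,E]$. Hence an infinite set is acceptable for all of $\mathcal L^+[T,E]$ exactly when it lies in every such $L$. Now apply (∗). ∎

*Proof of Theorem 8.* Use the domain $\mathbb N_0\sqcup\{0,1\}^*$. For $z\in\{0,1\}^{\mathbb N}$, $s\in\{0,1\}^*$ and $Y\subseteq\{0,1\}^{\mathbb N}$, define
$$K_z=\mathbb N_0\cup\{\text{finite prefixes of }z\},\qquad L_s=K_{s10^\infty}\setminus\{|s|\},$$
$$\mathcal L_Y=\{K_z:z\in Y\}\cup\{L_s:s\in\{0,1\}^*\}.$$
The map $z\mapsto K_z$ is a homeomorphism onto its image.

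**Positive properties.** The only proper inclusions among these languages are $L_s\subsetneq K_{s10^\infty}$. So every $K\in\mathcal L_Y$ has a subset $T$ of size at most one with $\mathcal L_Y[T,K]=\{K\}$. This $T$ is a core tell-tale. Applying (∗) with $K$ as the only acceptable output for $K$ shows that every countable subcollection is identifiable.

To generate in the limit, output $\mathbb N_0\setminus\{j\}$, where $j$ is the least unseen integer. This output is always valid for $K_z$. For $L_s$, we eventually have $j=|s|$, and the output is valid from then on.

**Failure of stability.** Let $Y$ be nonmeager, and suppose that countably many good cells cover $\mathcal L_Y$. The closed sets $\{z:K_z\in A\}$, for $A$ among these cells, cover $Y$. So one cell $A=A(T,\mathcal D)$ contains $K_z$ for all $z$ extending some word $t$.

Choose $n$ larger than $|t|$ and than all integers in $T$. By (1), $A$ contains $L_s$ for every extension $s$ of $t$ with $|s|\ge n$. The intersection of these $L_s$ contains only integers below $n$ and prefixes of $t$. It is finite, contradicting the goodness of $A$.

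**The three collections.** For $\mathcal L_1$, take $Y=\{0,1\}^{\mathbb N}$. On any finite part of the domain, all but finitely many $L_s$ agree with some $K_z$. Thus every accumulation point of $\mathcal L_1$ lies in the compact set $\{K_z:z\in Y\}$, and $\mathcal L_1$ is compact.

For $\mathcal L_2$, take the comeager Borel set $Y$ of sequences with infinitely many ones. Each $L_s$ is isolated in $\mathcal L_2$, since only finitely many members omit $|s|$. So a Cantor set $Z\subseteq\mathcal L_2$ consists of languages $K_z$ with $z\in Y$. None of them contains any $L_s$. Hence $\mathbb N_0\subseteq\bigcap\mathcal L_2[\varnothing,Z]$, and $(\varnothing,\varnothing)$ is a core tell-tale for $Z$.

For $\mathcal L_3$, take a Bernstein set $Y$, meaning that neither $Y$ nor its complement contains a Cantor set [Kec95]. It is nonmeager, because every comeager set contains a Cantor set. If $Z$ were a cluster, then $\{z:K_z\in Z\}$ would be an uncountable closed set with only countably many points outside $Y$. Deleting those points would leave an uncountable Borel subset of $Y$. This subset would contain a Cantor set, which is impossible. ∎

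*Proof of Theorem 9.* **Upper bound.** That a program is total and defines infinite languages is a $\Pi^0_2$ condition. For such a program, the criterion of Corollary 6 reads
$$\forall i\,\exists T\,\forall n\,\exists x\,\forall j\,\exists y:\quad T\subseteq L_i\ \wedge\ x>n\ \wedge\ \bigl(T\not\subseteq L_j\ \vee\ y\in L_j\setminus L_i\ \vee\ x\in L_j\bigr),$$
where $T$ ranges over finite sets. This condition is $\Pi^0_6$.

**A normal form.** We derive a classical normal form (see [Rog67]) for completeness. Let $S$ be $\Pi^0_6$, say
$$z\in S\iff\forall a\,\exists b\,\forall u\,\exists v\,\forall d\,\exists e\ R_0(z,a,b,u,v,d,e),$$
with $R_0$ decidable. Fix $z,a,b$ and omit them from the notation. Call $(v,d_0,\dots,d_{v-1})$ a *record* for $u$ if:

- $\forall d\,\exists e\,R_0(u,v,d,e)$ holds, and
- for each $v'<v$, the number $d_{v'}$ is the least $d$ with $\forall e\,\neg R_0(u,v',d,e)$.

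Being a record is a $\Pi^0_2$ condition. The number $u$ has exactly one record if $\exists v\,\forall d\,\exists e\,R_0$ holds, and none otherwise.

Let $C'_{a,b}$ be the set of codes of finite sequences $(w_0,\dots,w_{n-1})$ in which each $w_u$ is a record for $u$. It is infinite exactly when every $u$ has a record. Put $C_{a,b}=\bigcup_{b'\le b}C'_{a,b'}$. These sets are nondecreasing in $b$ and uniformly $\Pi^0_2$. Thus there is a decidable $R$ such that
$$c\in C_{a,b}\iff\forall d\,\exists e\,R(z,a,b,c,d,e),$$
and $z\in S$ if and only if, for every $a$, some $C_{a,b}$ is infinite.

**The reduction.** For each $a$, take fresh symbols $m^a_b,x^a_c,y^a_e$, where $b,c,e\in\mathbb N_0$. Let $K^a$ consist of all $m^a_b$ and all $x^a_c$. The family $\mathcal L$ associated with $z$ consists, for all $a,b,c,d$, of
$$K^a,\qquad K^a\setminus\{m^a_b\},\qquad L^a_{b,c,d}=\bigl(K^a\setminus\{m^a_b,x^a_c\}\bigr)\cup\{y^a_e:R(z,a,b,c,d,e)\}.$$
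A program for this indexed family is computable from $z$.

A language with superscript $a$ other than $K^a$ omits exactly one symbol $m^a_b$. Its sublanguages in $\mathcal L$ omit the same symbol, so they contain every $m^a_{b'}$ with $b'\ne b$. Thus $\varnothing$ is a core tell-tale for it.

Now let $T\subseteq K^a$ be finite, and let $b(T)$ be the least $b$ with $m^a_b\notin T$. There is a $d$ with $L^a_{b,c,d}\subseteq K^a$ exactly when $c\notin C_{a,b}$. Since $C_{a,b}$ is nondecreasing in $b$,
$$\bigcap\mathcal L[T,K^a]=T\cup\{x^a_c:c\in C_{a,b(T)}\}.$$
Every $b$ occurs as $b(T)$ for some $T$. So $K^a$ has a core tell-tale exactly when some $C_{a,b}$ is infinite. By Corollary 6, $\mathcal L$ is stably generatable if and only if $z\in S$. ∎

## Appendix B: Proofs Omitted from Section 4

*Proof of Theorem 11.* *If direction.* Run a stable generator on the sample with repetitions deleted. If $P$ has support $K$, the resulting sequence is almost surely an enumeration of $K$. The output then converges to a random set $C_\infty\subseteq K$. This set takes only countably many values, since the generator has countably many inputs. By dominated convergence, $p_n(C,P)\to\Pr[C_\infty=C]$. Hence some set persists, and all persistent sets lie in $K$.

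*Only-if direction.* Let $\Delta(E)$ be the complete metric space of distributions supported within $E$, with the $\ell_1$ distance. For nonempty $E$, the finitely supported rational distributions are dense in $\Delta(E)$. The distributions with support exactly $E$ form a dense $G_\delta$ subset.

Fix a weakly stable generator. Each map $P\mapsto p_n(C,P)$ is continuous, since $\|P^n-Q^n\|_1\le n\|P-Q\|_1$. Therefore the sets
$$F_{C,m}=\{P:p_n(C,P)\ge1/m\text{ for all }n\ge m\},\qquad m\in\mathbb N,$$
are closed. Each input gives positive probability to only countably many outputs, so only countably many $F_{C,m}$ are nonempty.

Take a nonempty $F_{C,m}$, a finitely supported rational distribution $Q$, and an open ball $B$ of rational radius centered at $Q$. Form the cell
$$A=A\bigl(\operatorname{supp}(Q),\ \{D\text{ finite}:B\cap\Delta(D)\subseteq F_{C,m}\}\bigr).$$
There are countably many such cells. Finitely supported distributions are dense in $B\cap\Delta(E)$, and $F_{C,m}$ is closed. It follows that
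$$E\in A\iff\operatorname{supp}(Q)\subseteq E\ \text{ and }\ B\cap\Delta(E)\subseteq F_{C,m}.\tag{5}$$

Each such cell is good. Let $L\in A\cap\mathcal L$. The relatively open set $B\cap\Delta(L)$ contains $Q$, so it contains some $P$ with support exactly $L$. By (5), $C$ persists under $P$. Weak stability gives $C\subseteq L$.

The cells also cover $\mathcal L$. Fix $K\in\mathcal L$. By weak stability, the sets $F_{C,m}$ cover a dense $G_\delta$ subset of $\Delta(K)$. By the Baire category theorem, one of them has nonempty interior in $\Delta(K)$. It therefore contains $B\cap\Delta(K)$ for some $Q\in\Delta(K)$ and $B$ as above. By (5), the corresponding cell contains $K$. Lemma 5 completes the proof. ∎

*Proof of Proposition 12.* The language $\mathbb N$ is punctured, which recovers the impossibility result of [KMV25b].

The randomized generator first draws an infinite set $R$ by choosing one integer uniformly from each block $[2^j,2^{j+1})$, $j\ge0$. Thus $\Pr[i\in R]\le2/i$. Call $i$ *suspected* in a round if it is the only unseen element of $\{1,\dots,2i\}$. At most one integer is suspected in any round. Output $R\setminus\{i\}$ if $i$ is suspected, and $R$ otherwise.

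On an enumeration of $\mathbb N\setminus\{i\}$, the integer $i$ is eventually always suspected. The output converges to $R\setminus\{i\}$.

Fix an enumeration of $\mathbb N$. The set of integers that are ever suspected does not depend on $R$. If $i<i'$ are two of them, then $i'$ is still unseen when $i$ is suspected, so $i'>2i$. Hence $\sum 2/i$ converges over the suspected integers. By the Borel–Cantelli lemma, almost surely only finitely many of them lie in $R$. Each is suspected in only finitely many rounds, because it eventually appears. So the output almost surely converges to $R$. ∎

## Appendix C: Proofs Omitted from Section 5

*Proof of Theorem 14.* *Only-if direction.* Let the $T_L$ be stable teaching sets for $\mathcal G$. Fix $K$ and a listing $\sigma_0$ of $T_K$. Take any chain $K=L_0,\dots,L_r$ satisfying (4). Obtain $\sigma_{j+1}$ from $\sigma_j$ by appending the new elements of $T_{L_{j+1}}$.

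By (4), $T_{L_j}\subseteq\operatorname{supp}(\sigma_j)\subseteq\operatorname{supp}(\sigma_{j+1})\subseteq L_j$ for $j<r$. Hence $\mathcal G(\sigma_j)=\mathcal G(\sigma_{j+1})$. Also $T_{L_r}\subseteq\operatorname{supp}(\sigma_r)\subseteq L_r$, so $\mathcal G(\sigma_0)=\mathcal G(\sigma_r)\subseteq L_r$. Thus $I_K$ contains the infinite set $\mathcal G(\sigma_0)$.

*If direction.* Call $L$ *active* at $\sigma$ if $T_L\subseteq\operatorname{supp}(\sigma)\subseteq L$. Define $\mathcal G$ recursively. If some language is active at both $\sigma$ and $\sigma\cdot x$, put $\mathcal G(\sigma\cdot x)=\mathcal G(\sigma)$. Call every other input, including the empty one, a *restart*. At a restart, output $I_K$ for some active $K$, or $\mathcal X$ if no language is active.

Let $L$ be active at $\tau$. It stays active on all continuations within $L$, so the output does not change on them. It remains to show that $\mathcal G(\tau)\subseteq L$.

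Let $\sigma_0$ be the longest prefix of $\tau$ that is a restart, and let $\sigma_0,\dots,\sigma_r=\tau$ be the successive prefixes. For $1\le j\le r$, choose $L_j$ active at both $\sigma_{j-1}$ and $\sigma_j$. Put $L_{r+1}=L$. The language $L_1$ is active at $\sigma_0$. Hence $\mathcal G(\tau)=\mathcal G(\sigma_0)=I_{L_0}$ for some $L_0$ active at $\sigma_0$. For $0\le i,j\le r+1$ with $i\le j+1$,
$$T_{L_i}\subseteq\operatorname{supp}(\sigma_{\max(i-1,0)})\subseteq\operatorname{supp}(\sigma_{\min(j,r)})\subseteq L_j.$$
So $L$ is reachable from $L_0$, and $\mathcal G(\tau)=I_{L_0}\subseteq L$. The formula for $\mathrm{SGTD}$ now follows from Definition 13. ∎
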